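# Polynomial-Time Entropic Barycenters and Few-Body Multimarginal Transport for Bounded Data and Fixed Regularization per Marginal

Claude

*Autonomous unpublished manuscript*

**Abstract.** General algorithms for entropy regularized multimarginal optimal transport (MOT) between $m$ measures on $n$ points work with a tensor of $n^m$ entries. We show that this can be avoided when the cost is an average of arbitrary $r$-body terms with values in $[0,1]$, the order $r$ is fixed, and the regularization per marginal $\lambda=m\gamma$ is any fixed positive number. A randomized algorithm then computes the optimal value, and samples from the optimal plan, to accuracy $\varepsilon$ in $\mathrm{poly}(m,n,1/\varepsilon)$ arithmetic operations. We also compute the entropic Wasserstein barycenter with free support. For the squared Euclidean cost, data in the unit ball of $\mathbb R^d$ and $\lambda\le1$, this takes $(1/\lambda+\ln(1/\varepsilon))^{O(1/\lambda)}\,\mathrm{poly}(m,n,d)$ operations. Under the randomized exponential time hypothesis, no Turing machine achieves the exponent $o(1/\lambda)$.

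## I. Introduction

Optimal transport compares probability measures through the cheapest coupling between them. Its multimarginal version couples $m$ measures at once, and it appears in density functional theory, in economics and in the computation of Wasserstein barycenters. The usual numerical approach adds an entropy term with weight $\gamma$ and solves the dual problem [2].

Every step of such a method needs the marginals of a Gibbs tensor with $n^m$ entries. Tupitsa, Dvurechensky, Gasnikov and Uribe [1] obtained the bound $\widetilde O(m^3n^{m+1/2}/\varepsilon)$ by accelerated alternating minimization, and deduced an exponential upper bound for the barycenter with free support. Other methods improve the factors in front of $n^m$ [3], [4]. For an unstructured cost and fixed $m$, the factor $n^m$ is necessary up to logarithms [4].

Structure is known to help in special cases, such as costs of bounded treewidth or bounded rank [5]. These do not include general costs in which all pairs of marginals interact, for which MOT is NP-hard [6]. Similarly, barycenters can be computed in polynomial time in fixed dimension [8], but are NP-hard in general [7]. Polynomial dependence on the dimension has been obtained by adding a second entropy term, for the barycenter itself [9], [10]. The resulting bounds are exponential in the inverse weight of that term.

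The hardness results concern vanishing regularization. The choice $\gamma=\varepsilon/(2m\ln n)$ in [1] suggests the natural parameter

$$\lambda=m\gamma,\qquad \beta=1/\lambda .$$

We show that $\beta$, and not $m$ or $d$, determines the exponent of the running time. The regime of fixed $\beta$ is not perturbative. Gibbs weights differ by factors as large as $e^{\beta m}$. For the barycenter cost and marginals uniform on $\{\pm1\}$, the optimal plan is the Curie–Weiss measure, which is bimodal for $\beta>1/2$ and large $m$.

The contributions are as follows.

- We solve entropic MOT in polynomial time for fixed $\beta$ when the cost is an average of $[0,1]$-valued $r$-body terms with $r$ fixed. No smoothness, sparsity or rank condition is needed. For the barycenter cost with data in the unit ball, the bound is $m^{O(\beta)}\mathrm{poly}(m,n,d,1/\varepsilon)$. We also treat pairwise costs of unequal strengths (Theorem 6).
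- For data in the unit ball and $\beta\ge1$, we compute the entropic barycenter with free support in $(\beta+\ln(1/\varepsilon))^{O(\beta)}\mathrm{poly}(m,n,d)$ operations. No entropy term is placed on the barycenter (Theorem 9).
- Under the randomized exponential time hypothesis (ETH), the exponent $O(\beta)$ for the barycenter is optimal. The MOT exponents for the barycenter cost and for general pairwise costs are optimal up to a factor $\ln m$ (Theorem 12).

The algorithms are randomized, and we count real arithmetic operations, as in [1].

The main tool is a simple sampler. It visits the marginals in random order and draws each coordinate from a field estimated from the earlier ones. For fixed $\beta$, the relative entropy between the Gibbs tensor and this sampler is $O(\ln m)$, whatever $n$, $d$ and the dual variables are.

The closest earlier work is by Koehler, Lee and Risteski [11]. They sample Ising models with few large eigenvalues, which covers the sampling step for pairwise costs with $n=2$. Mean-field approximations of the partition function are studied in [12], [13]. Our sampler is a positive temperature analogue of the greedy algorithm of Mathieu and Schudy for dense Max-Cut [14]. Approximating a centroid by a sample mean is classical [15]. The passage from a relative entropy bound to accurate samples combines ideas of [16] and [17].

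Section II states the problems and their duals. Section III analyzes the sampler. Sections IV and V give the complexity of MOT and of the barycenter. Section VI proves the lower bounds, and Section VII concludes.

## II. The Entropy Regularized Problems

We write $[n]=\{1,\dots,n\}$ and $i=(i_1,\dots,i_m)\in[n]^m$. The norm $\|\cdot\|$ is Euclidean, $\mathrm{KL}$ is relative entropy, and $\ln_+=\max\{\ln,0\}$. Arithmetic operations, comparisons, $\exp$, $\ln$ and drawing a uniform random number have unit cost. The constants in $O(\cdot)$ and the degrees of $\mathrm{poly}(\cdot)$ are absolute.

Let $p_1,\dots,p_m$ be positive probability vectors in $\mathbb R^n$. The entropic MOT problem is

$$V_\gamma=\min_X\ \langle C,X\rangle+\gamma\,\mathrm{KL}(X\,\|\,p_1\otimes\dots\otimes p_m),\tag{1}$$

where $X\ge0$ has marginals $p_1,\dots,p_m$. The objective differs from that of [1] by a known constant. Let $X^*$ be the minimizer.

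For nonzero weight vectors $w_k\in\mathbb R^n_+$, define

$$Z=\sum_i e^{-C_i/\gamma}\prod_kw_k(i_k),\qquad P(i)=Z^{-1}e^{-C_i/\gamma}\prod_kw_k(i_k).\tag{2}$$

Given $U=(u_1,\dots,u_m)$, take $w_k(j)=p_k(j)e^{u_k(j)}$ and denote these objects by $Z(U)$ and $X(U)$. The dual objective is the convex function

$$\psi(U)=\ln Z(U)-\sum_k\langle u_k,p_k\rangle .$$

Let $B\ge(\max C-\min C)/\gamma$. The next lemma is standard.

**Lemma 1.** *The function $\psi$ has a minimizer $U^*\in[0,B]^{mn}$. Moreover, $V_\gamma=-\gamma\psi(U^*)$, and $\psi(U)-\psi(U^*)=\mathrm{KL}(X^*\|X(U))$ for every $U$.*

*Proof.* The product plan is feasible and positive, so $X^*$ is positive. The Lagrange conditions give $X^*=X(U^*)$ for some $U^*$. The $k$-th marginal constraint says that $e^{-u_k^*(j)}$ is proportional to $\sum_{i:\,i_k=j}e^{-C_i/\gamma}\prod_{l\ne k}w_l(i_l)$. Hence the entries of $u_k^*$ differ by at most $B$, and adding a constant puts them in $[0,B]$. Both identities follow by substituting $\ln X(U^*)$ and $\ln X(U)$. The second one shows that $U^*$ minimizes $\psi$. ∎

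We consider three classes of costs, each with a complexity parameter $\Gamma$.

**(P) Pairwise costs.** Here $C_i=\sum_{k<l}C_{kl}(i_k,i_l)$ with $0\le C_{kl}\le\gamma J_{kl}$. We put $\|J\|^2=\sum_{k<l}J_{kl}^2$ and

$$\Gamma=\sum_{k<l}J_{kl}^2\bigl(1+\ln_+(2/J_{kl})\bigr).$$

Separating the terms with $J_{kl}<m^{-2}$ gives $\Gamma\le1+(2+2\ln m)\|J\|^2$.

**(R) Averages of $r$-body terms.** Here $r\ge2$ and $C_i=\sum_{|S|=r}C_S(i_S)$ with $0\le C_S\le\binom mr^{-1}$. We put

$$\Gamma=2r^3\beta+r^4\beta^2\ln m .$$

**(B) The barycenter cost.** We are given points $x_{kj}$ in the unit ball of $\mathbb R^d$, and $C_i=\frac1m\sum_k\|x_{ki_k}-\bar x\|^2$, where $\bar x=\frac1m\sum_kx_{ki_k}$. We put

$$\Gamma=4\beta(3+\ln m).$$

The input consists of the marginals and the tables $C_S$ or the points $x_{kj}$. We denote its size by $\mathsf s$. We take $B=\sum_{k<l}J_{kl}$ in case (P), and $B=m\beta$ otherwise.

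The second problem has the data of case (B) and a probability vector of weights $\omega$. View $p_k$ as a measure on the points $x_{kj}$. The entropic barycenter with free support solves

$$\mathcal W^*=\inf_\nu\mathcal W(\nu),\qquad \mathcal W(\nu)=\sum_k\omega_k\min_{\pi}\Bigl\{\int\|x-z\|^2d\pi+\lambda\,\mathrm{KL}(\pi\|p_k\otimes\nu)\Bigr\}.\tag{3}$$

Here $\nu$ ranges over all probability measures on $\mathbb R^d$, and $\pi$ over couplings of $p_k$ and $\nu$. For weights $w_k$, define

$$L_k(z)=\ln\sum_jw_k(j)e^{-\beta\|x_{kj}-z\|^2},\qquad L=\sum_k\omega_kL_k,\qquad L^*=\max_zL(z).$$

Projection on the unit ball does not decrease $L$, so the maximum is attained there. With $w_k=p_ke^{u_k}$, put

$$\ell(U,z)=\sum_k\omega_k\langle u_k,p_k\rangle-L(z),\qquad\varphi(U)=\min_z\ell(U,z).$$

Both functions are concave in $U$.

**Lemma 2.** *For all $\nu$ and $U$, we have $\mathcal W(\nu)\ge\lambda\varphi(U)$. If $\nu$ has finite support in the unit ball, then*

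$$\mathcal W(\nu)=\lambda\max_{U\in[0,4\beta]^{mn}}\int\ell(U,z)\,d\nu(z).$$

*Proof.* For every distribution $q$ on $[n]$, the Gibbs variational principle gives

$$\beta\sum_jq_j\|x_{kj}-z\|^2+\mathrm{KL}(q\|p_k)\ge\langle u_k,q\rangle-L_k(z).$$

Apply this to the conditional laws of $\pi$ given $z$, and integrate. This proves the first claim. For the second, apply Lemma 1 to the two marginals $p_k,\nu$, with a cost in $[0,4]$. The optimal potential of $\nu$ is $-L_k$. ∎

## III. Algorithm Design Based on Sequential Sampling

In this section the weights in (2) are arbitrary. In particular, we can fix a coordinate by setting all but one entry of $w_k$ to zero, and this does not change $\Gamma$.

> **Algorithm 1: Sequential proposal**
>
> 1. Draw independent uniform times $\tau_1,\dots,\tau_m\in(0,1)$.
> 2. Visit the indices $k$ in increasing order of $\tau_k$. Draw $i_k$ from the distribution $\hat\pi_k(j)\propto w_k(j)e^{-\hat h_k(j)}$, where $\hat h_k$ is defined as follows.
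>    - In cases (P) and (R),
>    $$\hat h_k(j)=\frac1\gamma\sum_S\tau_k^{1-|S|}\,C_S(j,i_{S\setminus k}).$$
>    The sum is over the sets $S\ni k$ whose other elements have all been visited.
>    - In case (B), $\hat h_k(j)=\beta\|x_{kj}-z\|^2$, where $z$ is the mean of the points already drawn. Initially $z=0$.

Let $Q_\tau$ be the law of the output given $\tau$. We prove that in all three cases

$$\mathbb E_\tau\,\mathrm{KL}(P\|Q_\tau)\le\Gamma.\tag{4}$$

In the next two proofs, $i$ has law $P$ and is independent of $\tau$.

### A. Bound for few-body costs

**Lemma 3.** *Inequality (4) holds in cases (P) and (R).*

*Proof.* The law of $i_k$ given all other coordinates is $\pi_k\propto w_ke^{-h_k}$, where

$$h_k(j)=\gamma^{-1}\sum_{S\ni k}C_S(j,i_{S\setminus k}).$$

By the chain rule, and because conditioning reduces entropy, $-\mathbb E\ln P(i)\ge-\sum_k\mathbb E\ln\pi_k(i_k)$. The distribution $\hat\pi_k$ does not depend on $i_k$. Therefore

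$$\mathbb E_\tau\,\mathrm{KL}(P\|Q_\tau)\le\sum_k\mathbb E\,\mathrm{KL}(\pi_k\|\hat\pi_k).\tag{5}$$

Condition on the coordinates other than $k$ and on $\tau_k=t$. The variables $b_l=\mathbf 1[\tau_l<t]$, $l\ne k$, are independent Bernoulli variables with mean $t$. Hence $\xi(j)=h_k(j)-\hat h_k(j)$ has mean zero. We have

$$\mathrm{KL}(\pi_k\|\hat\pi_k)=\ln\sum_j\pi_k(j)e^{\xi(j)}-\sum_j\pi_k(j)\xi(j).$$

Jensen's inequality now gives

$$\mathbb E\,\mathrm{KL}(\pi_k\|\hat\pi_k)\le\max_j\,\ln\mathbb E\,e^{\xi(j)}.\tag{6}$$

No union bound over $j$ is used, which is why $n$ does not appear in the result. Fix $j$ from now on.

*Case (P).* We have $\xi=\sum_{l\ne k}a_l(1-b_l/t)$ with $0\le a_l\le J_{kl}$, and

$$\ln\mathbb E\,e^{a_l(1-b_l/t)}\le a_l-t(1-e^{-a_l/t})\le\min\{J_{kl},\,J_{kl}^2/(2t)\}.$$

Twice the integral of $\min\{J,J^2/(2t)\}$ over $t\in(0,1)$ equals $J^2(1+\ln(2/J))$ for $J\le2$. For $J>2$ it equals $2J\le J^2$. Each pair occurs twice in (5), so (4) follows.

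*Case (R).* Write $Y=\hat h_k(j)=\sum_{S\ni k}Y_S$, where

$$Y_S=a_S\,t^{1-r}\prod_{l\in S\setminus k}b_l,\qquad 0\le a_S\le a:=r\beta\Big/\binom{m-1}{r-1}.$$

Write $S\sim S'$ if $|S\cap S'|\ge2$, and put $Y_S'=\sum_{S'\sim S}Y_{S'}$. We use Janson's argument [18]. Condition on $b_l=1$ for $l\in S\setminus k$, which does not affect $Y-Y_S'$, and apply the Harris inequality. For $s\ge0$, this gives

$$\mathbb E\,Y_Se^{-sY}\ge\mathbb E[Y_Se^{-sY'_S}]\ \mathbb E\,e^{-s(Y-Y_S')}\ge(\mathbb EY_S-s\,\mathbb EY_SY'_S)\ \mathbb E\,e^{-sY}.$$

Sum over $S$, divide by $\mathbb Ee^{-sY}$, and integrate over $s\in[0,1]$. We get

$$\ln\mathbb E\,e^{\xi}\le\tfrac12\sum_{S\sim S'}\mathbb E\,Y_SY_{S'}.$$

If $|S\cap S'|=q+1$, then $\mathbb EY_SY_{S'}\le a^2t^{-q}$. For a given $S$, the fraction of sets $S'\ni k$ with this overlap is at most $\binom{r-1}q\bigl(\frac{r-1}{m-1}\bigr)^q\le(r^2/m)^q$. So for $t\ge2r^2/m$,

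$$\ln\mathbb E\,e^\xi\le\frac{(r\beta)^2}2\sum_{q\ge1}\Bigl(\frac{r^2}{mt}\Bigr)^q\le\frac{r^4\beta^2}{mt}.$$

For smaller $t$, use $\xi\le h_k(j)\le r\beta$. Integrating (6) over $t$ and summing over $k$ gives (4). ∎

### B. Bound for the barycenter cost

The barycenter cost is pairwise, but Lemma 3 would give a bound quadratic in $\beta$. A different argument gives a linear one.

**Lemma 4.** *Inequality (4) holds in case (B). Moreover, with $\omega_k=1/m$,*

$$mL^*\le\ln Z\le mL^*+\Gamma.\tag{7}$$

*Proof.* For every $z$, we have $C_i/\gamma\le\beta\sum_k\|x_{ki_k}-z\|^2$. Substituting this in (2) gives $\ln Z\ge mL(z)$, which is the first inequality in (7).

Fix $i$. Let $\sigma$ be the uniformly random order of the visits, and let $y_t$ be the point of the tuple $i$ at index $\sigma_t$. Let $z_t$ be the mean of $y_1,\dots,y_t$, with $z_0=0$. Then

$$\ln\frac{P(i)}{Q_\tau(i)}=\beta\sum_t\bigl(\|y_t-z_{t-1}\|^2-\|y_t-\bar x\|^2\bigr)+\sum_tL_{\sigma_t}(z_{t-1})-\ln Z .$$

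The update formula for the sample variance is $\sum_t\|y_t-\bar x\|^2=\sum_t\frac{t-1}t\|y_t-z_{t-1}\|^2$. So the first term equals

$$\beta\sum_t\frac{\|y_t-z_{t-1}\|^2}{t}\le4\beta(1+\ln m).$$

For the second term, fix $1\le t<m$. Put $\alpha=\mathbb E_\sigma L_{\sigma_{t+1}}(z_t)$ and $\alpha'=\mathbb E_\sigma L_{\sigma_t}(z_t)$. By symmetry,

$$t\alpha'+(m-t)\alpha=\mathbb E_\sigma\sum_kL_k(z_t)\le mL^*.$$

Exchanging $\sigma_t$ and $\sigma_{t+1}$ moves $z_t$ by at most $2/t$. Each $L_k$ is $4\beta$-Lipschitz on the unit ball. Hence $\alpha-\alpha'\le8\beta/t$, and so $\alpha\le L^*+8\beta/m$. For $t=0$, we have $\mathbb E_\sigma L_{\sigma_1}(0)\le L^*$.

Summing over $t$ and averaging over $i$, we obtain

$$0\le\mathbb E_\tau\,\mathrm{KL}(P\|Q_\tau)\le\Gamma+mL^*-\ln Z .$$

This gives (4) and the second inequality in (7). ∎

### C. From the proposal to accurate samples

**Lemma 5.** *In cases (P), (R) and (B), one can sample from $P$ with total variation error $\delta$ in $e^{2\Gamma}\mathrm{poly}(\mathsf s,\ln(1/\delta))$ operations. One can also compute $\ln Z$ within $\varepsilon$, with probability at least $7/8$, in $e^{2\Gamma}\mathrm{poly}(\mathsf s,1/\varepsilon)$ operations.*

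*Proof.* We first estimate $Z$ within a constant factor, as in [16]. Let $R=P(i)/Q_\tau(i)$. A run of Algorithm 1 lets us compute $ZR$, and $\mathbb E_QR=1$.

Since $\mathbb E_P\ln_+(1/R)\le1$, inequality (4) gives $\mathbb E_P\ln_+R\le\Gamma+1$. With $K=e^{2\Gamma+2}$, it follows that $\Pr_P(R\le K)\ge1/2$. So under $Q$, the variable $R\,\mathbf 1[R\le K]$ has mean at least $1/2$ and variance at most $K$.

Average $R$ over $\lceil128K\rceil$ runs. By Chebyshev's inequality, the average is at least $1/4$ with probability at least $7/8$. By Markov's inequality, it is at most $8$ with probability at least $7/8$. The median of $O(\ln(1/\delta'))$ such averages estimates $Z$ within a factor $8$, except with probability $\delta'$.

Next we use the backtracking walk of [17]. Consider the tree of partial tuples $v=(i_1,\dots,i_k)$ with positive weight. Let $Z(v)$ be the part of the sum (2) that extends $v$. The estimate above applies to every $Z(v)$.

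Suppose first that fixed numbers $\hat Z(v)\in[Z(v)/8,8Z(v)]$ are given, exact at the leaves. Give weight $\hat Z(v)$ to the edge above $v$, and run the lazy random walk from the root.

The weighted degrees in the subtree of a non-root node $v$ sum to at most $16mZ(v)\le128m\hat Z(v)$. Apply this to the top nodes of any set that does not contain the root. It shows that the conductance is at least $1/(256m)$, so the spectral gap is $\Omega(m^{-2})$ by Cheeger's inequality.

The total degree is at most $16mZ$. Hence the root and the set of leaves each have stationary mass $\Omega(1/m)$. On the leaves, the stationary law is proportional to $P$. Walk for $O(m^2\ln(m/\delta))$ steps, and repeat up to $O(m\ln(2/\delta))$ times until the walk ends at a leaf. The output is within $\delta/2$ of $P$.

In the actual algorithm, each $\hat Z(v)$ is computed when first needed and then stored. Only $\mathrm{poly}(m,n,\ln(1/\delta))$ of them are needed. Choose $\delta'$ so that the probability of any failure is at most $\delta/2$. Outside this event, the run coincides with one in which all estimates are drawn in advance and the failed ones are replaced by exact values. This proves the first claim.

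For the second claim, use the reduction of [19]. From samples, choose a value of the next coordinate whose conditional probability is at least $1/(2n)$. Estimate this probability within a factor $e^{\varepsilon/m}$, and fix the value. After $m$ steps we know $P(i)$ within a factor $e^\varepsilon$ for one tuple $i$, and (2) gives $Z$. ∎

## IV. Complexity of Multimarginal OT

The $k$-th block of $\nabla\psi(U)$ is the $k$-th marginal of $X(U)$ minus $p_k$. Lemma 5 therefore replaces the summation over $n^m$ entries. We use a stochastic gradient method because it tolerates the sampling error.

> **Algorithm 2: Entropic MOT**
>
> 1. Set $U^1=0$.
> 2. For $t=1,\dots,T$, sample $i$ from $X(U^t)$ with error $\delta$. Put $g^t=(e_{i_k}-p_k)_{k\in[m]}$, where $e_j$ is a coordinate vector. Let $U^{t+1}$ be the projection of $U^t-B\sqrt{n/(2T)}\,g^t$ on $[0,B]^{mn}$.
> 3. Return $\bar U=\frac1T\sum_tU^t$. Estimate $\ln Z(\bar U)$ within $\varepsilon$, and return the resulting estimate $\hat V$ of $-\gamma\psi(\bar U)$.

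**Theorem 6.** *Let the cost be of class (P), (R) or (B), and let $\varepsilon\in(0,1)$. For suitable $T$ and $\delta$, Algorithm 2 uses*

$$e^{2\Gamma}\,\mathrm{poly}(\mathsf s,B,1/\varepsilon)$$

*operations. With probability at least $3/4$,*

$$\mathrm{KL}(X^*\|X(\bar U))\le\varepsilon,\qquad|\hat V-V_\gamma|\le2\gamma\varepsilon .$$

*A sample from $X(\bar U)$ with total variation error $\varepsilon$ can be drawn within the same bound. The factor $e^{2\Gamma}$ is at most $e^2m^{O(\|J\|^2)}$ in case (P), $m^{O(r^3\beta+r^4\beta^2)}$ in case (R), and $(e^3m)^{8\beta}$ in case (B).*

*Proof.* We have $\|g^t\|^2\le2m$ and $\|U^*\|^2\le mnB^2$. Expanding $\|U^{t+1}-U^*\|^2$ and telescoping gives

$$\frac1T\sum_t\langle g^t,U^t-U^*\rangle\le mB\sqrt{2n/T}.$$

The sampling error changes the conditional expectation of each term by at most $2\delta mB$. By convexity,

$$\mathbb E\,\psi(\bar U)-\psi(U^*)\le mB\sqrt{2n/T}+2\delta mB .$$

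Polynomial values of $T$ and $1/\delta$ make this at most $\varepsilon/8$. Markov's inequality and Lemmas 1 and 5 complete the proof. ∎

By Pinsker's inequality, $X(\bar U)$ approximates the entire optimal plan in total variation. The algorithm of [1] spends $O(mn^m)$ operations on each iteration. Rejection sampling from the product measure gives a factor $e^{\beta m}$. For the barycenter cost, Theorem 6 replaces these by $m^{O(\beta)}$.

Since the dependence on $d$ is polynomial, case (B) also applies to feature vectors in the unit ball of a Hilbert space, given by their Gram matrix.

## V. Complexity of the Free-Support Barycenter

To evaluate the dual function $\varphi$, we must maximize the nonconcave function $L$ over $\mathbb R^d$. We first find a point near a global maximizer. Near that point, only $O(\beta)$ directions can fail to be concave.

We assume $\beta\ge1$. The case $\beta<1$ reduces to $\beta=1$ by shrinking the data.

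### A. Locating a global maximizer

Let $\pi_z$ be the distribution on pairs $(k,j)$ given by

$$\pi_z(k,j)=\omega_kw_k(j)\,e^{-\beta\|x_{kj}-z\|^2-L_k(z)},$$

and let $\mu(z)$ be the mean of $x_{kj}$ under $\pi_z$. Then $\nabla L(z)=2\beta(\mu(z)-z)$.

Fix a global maximizer $z^*$, so that $\mu(z^*)=z^*$. Expanding the squares gives

$$0\le\mathrm{KL}(\pi_{z^*}\|\pi_z)=\beta\|z-z^*\|^2+L(z)-L^*\le\beta\|z-z^*\|^2.\tag{8}$$

We use a version of Algorithm 1 that samples with replacement. Start from $z_0=0$. At step $t$, draw a data point from $\pi_{z_{t-1}}$, and let $z_t$ be the mean of the first $t$ points.

**Lemma 7.** *For every $T\ge1$, the event $\|z_T-z^*\|^2\le2/T$ has probability at least $\frac14(e^2T)^{-2\beta}$.*

*Proof.* Let $\mathbb Q$ be the law of the $T$ draws, and let $\mathbb P$ be the law of $T$ independent draws from $\pi_{z^*}$. Under $\mathbb P$, we have $\mathbb E\|z_t-z^*\|^2\le1/t$. So the event $\mathcal A$ in the statement has $\mathbb P(\mathcal A)\ge1/2$.

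The chain rule and (8) give

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\beta\Bigl(1+\sum_{1\le t<T}\frac1t\Bigr)\le\beta(2+\ln T).$$

By data processing, $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(\mathcal A)\ln(1/\mathbb Q(\mathcal A))-\ln2$. The claim follows. ∎

### B. Local refinement

We use the following result of Renegar [20]. Consider $O(1)$ polynomial inequalities of degree at most $D\ge2$ on the unit ball of $\mathbb R^\kappa$. One can decide solvability, and find a point within $\delta$ of a solution, in $D^{O(\kappa)}\ln(2/\delta)$ operations.

A polynomial of degree $D$ that is bounded by $2$ on the unit ball is $O(D^2)$-Lipschitz there. By bisection on the value, it can therefore be maximized within $2^{-D}$ in $D^{O(\kappa)}$ operations.

**Lemma 8.** *Let $\rho=1/(1200\beta^2)$ and $D\ge2$. Given $a$ in the unit ball with $\|a-z^*\|\le\rho$, one can find $z$ with $L(z)\ge L^*-2^{2-D}$ in $D^{O(\beta)}\mathrm{poly}(m,n,d)$ operations.*

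*Proof.* Let $\mathbb E_k$ denote expectation over $x=x_{kj}$ with probabilities proportional to $w_k(j)e^{-\beta\|x_{kj}-a\|^2}$. Let $\Sigma_k$ be the corresponding covariance matrix, and put $\Sigma=\sum_k\omega_k\Sigma_k$.

Since $\operatorname{tr}\Sigma\le1$, the leading eigenvectors span a subspace $E$ such that

$$\dim E=O(\beta),\qquad\|\Pi\Sigma\Pi\|\le1/(24\beta),$$

where $\Pi$ is the projection on $E^\perp$. Only these two properties are used, so approximate eigenvectors suffice.

*Complex extension.* Put $R=1/(8\beta)$. For $\zeta\in\mathbb C^d$ with $\|\zeta\|\le R$, let $M_k(\zeta)=\mathbb E_ke^{2\beta\zeta\cdot x}$, where the dot product is bilinear. The exponent has modulus at most $1/4$. Hence $|M_k-1|\le0.29$ and $|e^{2\beta\zeta\cdot x}/M_k|\le2$.

It follows that $\mu$ and $L$ extend holomorphically to this ball around $a$, and

$$|L(a+\zeta)-L(a)|=\Bigl|\sum_k\omega_k\ln M_k(\zeta)-2\beta\,a\cdot\zeta-\beta\,\zeta\cdot\zeta\Bigr|\le1.\tag{9}$$

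The Jacobian $\mu'(a+\zeta)$ is $2\beta$ times the $\omega$-average of the covariances under the complex densities $e^{2\beta\zeta\cdot x}/M_k$. Center $x$ at $\mathbb E_kx$ and apply Cauchy–Schwarz. The second moment contributes a factor $2$, and the product of the means a factor $4$. For all complex vectors $b,b'$, we get

$$|b\cdot\mu'(a+\zeta)b'|\le12\beta\,\|\Sigma^{1/2}b\|\,\|\Sigma^{1/2}b'\|.$$

In particular, $\|\mu'\|\le12\beta$ and $\|\Pi\mu'\Pi\|\le1/2$.

*Eliminating $E^\perp$.* Let $v$ lie in the complexification of $E$, with $\|v\|\le2\rho$. On the complex ball $\|\eta\|\le R/2$ of $E^\perp$, define

$$\Phi_v(\eta)=\Pi\bigl(\mu(a+v+\eta)-a\bigr).$$

This map is $\frac12$-Lipschitz. From $\mu(z^*)=z^*$ we get $\|\mu(a)-a\|\le13\beta\rho$, so $\|\Phi_v(0)\|\le37\beta\rho\le R/4$. Thus $\Phi_v$ maps the ball into itself.

Let $\eta_D(v)$ be its $D$-th iterate starting from zero, and put

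$$g(v)=L(a+v+\eta_D(v))-L(a).$$

By (9), $g$ is holomorphic and bounded by $1$ for $\|v\|\le2\rho$. By Cauchy's estimate on complex lines, its Taylor polynomial $g_D$ of degree $D$ satisfies $|g-g_D|\le2^{-D}$ for $\|v\|\le\rho$.

Write $z^*=a+v^*+\eta^*$ with $v^*\in E$ and $\eta^*\in E^\perp$. Then $\eta^*$ is the fixed point of $\Phi_{v^*}$, so $\|\eta_D(v^*)-\eta^*\|\le2^{-D}\rho$. The first inequality in (8) gives $g(v^*)\ge L^*-L(a)-2^{-D}$.

Maximize $g_D$ within $2^{-D}$ over the real ball $\|v\|\le\rho$, and call the result $\hat v$. Then $z=a+\hat v+\eta_D(\hat v)$ has the required accuracy.

*Cost.* To compute $g_D$, run the iteration on power series in $v$ truncated at degree $D$. Each series has $D^{O(\beta)}$ coefficients. Products, reciprocals, exponentials and logarithms of such series cost $D^{O(\beta)}$ operations. The maximization has the same cost by Renegar's result. ∎

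### C. Recovering the barycenter

Let $\mathcal Q=[0,4\beta]^{mn}$ and $\delta=\varepsilon/3$.

> **Algorithm 3: Entropic barycenter with free support**
>
> 1. Run the ellipsoid method on $\mathcal Q$. At each center $U_t\in\mathcal Q$, do the following.
>    - Repeatedly run the process of Lemma 7 with $T=\lceil2/\rho^2\rceil$. Refine each result by Lemma 8 with $D=\lceil\log_2(4/\delta)\rceil$, stopping any refinement that exceeds its operation bound.
>    - Project the resulting points on the unit ball, and let $\hat z_t$ be the one with the largest $L$.
>    - Put $g_t=\nabla_U\ell(U_t,\hat z_t)$, and discard the half-space $\langle g_t,U-U_t\rangle<0$. If $g_t=0$, go to Step 2.
> 2. Find a probability vector $(\nu_t)$ with $\max_{U\in\mathcal Q}\sum_t\nu_t\langle g_t,U-U_t\rangle\le2\delta$.
> 3. Return the measure $\nu$ with mass $\nu_t$ at $\hat z_t$, and the value $\hat{\mathcal W}=\lambda\max_t\ell(U_t,\hat z_t)$.

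**Theorem 9.** *Let the points $x_{kj}$ lie in the unit ball of $\mathbb R^d$, and let $\beta=1/\lambda\ge1$ and $0<\varepsilon\le1/3$. Algorithm 3 uses*

$$\bigl(\beta+\ln(1/\varepsilon)\bigr)^{O(\beta)}\,\mathrm{poly}(m,n,d)$$

*operations. With probability at least $3/4$, we have $\mathcal W(\nu)\le\mathcal W^*+\varepsilon$ and $|\hat{\mathcal W}-\mathcal W^*|\le\varepsilon$.*

*Proof.* Step 2 is an accuracy certificate in the sense of [21]. Put $\theta=\delta/(8\beta)$. After $\mathrm{poly}(mn)\ln(\beta/\delta)$ steps, the ellipsoid has smaller volume than $\theta\mathcal Q$. Hence, for every $U\in\mathcal Q$, some point of $U+\theta(\mathcal Q-U)$ has been discarded at a center $U_t\in\mathcal Q$.

Since $\|g_t\|_1\le2$, this gives $\langle g_t,U-U_t\rangle\le8\beta\theta=\delta$. The same conclusion is immediate if some $g_t=0$. By the minimax theorem, the linear program in Step 2 has value at most $\delta$. It can be solved within $\delta$ in $\mathrm{poly}(mn,\ln(\beta/\delta))$ operations.

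We have $T=O(\beta^4)$. By Lemmas 7 and 8, one run gives a point with $L\ge L^*-\delta$ with probability at least $(2\beta)^{-O(\beta)}$. Take the number of repetitions to be $(2\beta)^{O(\beta)}$ times the logarithm of the number of ellipsoid steps. Then, with probability at least $3/4$, we have $\ell(U_t,\hat z_t)\le\varphi(U_t)+\delta$ for all $t$.

On this event, Lemma 2 and the concavity of $\ell$ in $U$ give

$$\frac{\mathcal W(\nu)}\lambda\le\max_t\ell(U_t,\hat z_t)+2\delta\le\max_t\varphi(U_t)+3\delta\le\frac{\mathcal W^*}\lambda+3\delta.\tag{10}$$

Both error bounds follow because $\lambda\le1$. Multiplying the number of runs by the cost in Lemma 8 gives the operation count. ∎

For comparison, a grid has $\varepsilon^{-O(d)}$ points, and enumerating means of input points as in [15] gives $(mn)^{O(1/\varepsilon)}$ candidates. In Theorem 9, the exponent depends on neither $d$ nor $\varepsilon$. The bound is also at most $(2\beta)^{O(\beta)}\varepsilon^{-1}\mathrm{poly}(m,n,d)$.

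The two regularized problems have close values, uniformly in the dimension.

**Corollary 10.** *Under the assumptions of Theorem 9, $\mathcal W^*=\lambda\sup_U\varphi(U)$. For equal weights and the cost (B),*

$$0\le\mathcal W^*-V_{\lambda/m}\le\frac{4(3+\ln m)}m .$$

*Proof.* Letting $\delta\to0$ in (10) gives the first claim. For the second, compare this formula with Lemma 1, using (7) for every $U$. ∎

## VI. Lower Bounds

The statements in this section concern randomized Turing machines with rational input. We assume the randomized ETH, which has two standard consequences.

- For no computable function $F$ can an $N$-clique in a graph with $q$ vertices be detected in time $F(N)q^{o(N)}$ [22].
- Three-colorability of a graph with $N$ vertices cannot be decided in time $2^{o(N)}$ [23].

Both problems are systems of binary constraints. Such a system has $N\ge2$ variables with values in $[q]$, and a set $R_{ab}\subseteq[q]^2$ of allowed pairs for each $a<b$. Let $\mathrm{OPT}$ be the largest number of constraints that can hold at once.

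**Lemma 11.** *From such a system one can construct, in time $\mathrm{poly}(N,q)$, an instance of (3) with data in the unit ball and*

$$n=2,\qquad d=2N,\qquad m=\mathrm{poly}(N,q),\qquad\beta=\Theta(N).$$

*The value $\mathcal W^*$, known within $2^{-O(q^2)}N^{-O(1)}$, determines $\mathrm{OPT}$.*

*Proof.* Each marginal will be uniform on two points $\pm x_k$. The concave function $\varphi$ is unchanged if we exchange the two entries of every $u_k$ simultaneously. It is also unchanged if we add a constant to any $u_k$. So it is maximal at $U=0$. With $y=2\beta z$, Corollary 10 gives

$$\mathcal W^*=\sum_k\omega_k\|x_k\|^2-\lambda\max_y\Bigl\{\sum_k\omega_k\ln\cosh\langle x_k,y\rangle-\frac{\|y\|^2}{4\beta}\Bigr\}.\tag{11}$$

We build a function of this form whose maximizers fill a torus, and then perturb it. Write $y=(y_1,\dots,y_N)$ with $y_a=s_a\,\mathrm e(\theta_a)$, where $s_a\ge0$ and $\mathrm e(\theta)=(\cos\theta,\sin\theta)$. All integrals over angles are normalized.

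*The torus.* Put $f(s)=\int\ln\cosh(s\cos\alpha)\,d\alpha$ and $c=f'(1)\in(0,1/2)$. The function $f'(s)/s$ has negative derivative for $s>0$, and $f(s)\le s$. Hence there is an absolute constant $c_1>0$ such that, with $f_0=f(1)-c/2$,

$$f(s)-cs^2/2\le f_0-c_1(s-1)^2\qquad(s\ge0).\tag{12}$$

*The constraints.* For $u\in[q]$, consider the Fejér kernel

$$\phi_u(\theta)=\Bigl(\frac{\sin q(\theta-\pi u/q)}{q\sin(\theta-\pi u/q)}\Bigr)^2 .$$

These functions are nonnegative, sum to $1$, and satisfy $\phi_u(\pi u/q)=1$. Put $T_{ab}(\theta,\theta')=\sum_{(u,v)\in R_{ab}}\phi_u(\theta)\phi_v(\theta')$.

The sum $\sum_{a<b}T_{ab}(\theta_a,\theta_b)$ is the expected number of satisfied constraints under a product distribution. Every deterministic assignment arises in this way, so the maximum of the sum is $\mathrm{OPT}$. Each $T_{ab}$ has only even frequencies $j,j'$, with $|j|,|j'|<2q$.

*Deconvolution.* Let $\varrho=2^{-7q-2}$ and $K(\theta,\theta')=\ln\cosh(\varrho\cos\theta+\varrho\cos\theta')$. The product formula for $\cosh$ gives $\ln\cosh x=\sum_{h\ge1}b_hx^{2h}$ with $8^{-h}\le|b_h|\le1$.

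Consider one of the frequencies above, with $|j|+|j'|=2h\ge2$. It is absent from the powers of $\cos\theta+\cos\theta'$ below $2h$. In the power $2h$, its coefficient is at least $4^{-h}$. Since $h<2q$,

$$|\hat K(j,j')|\ge32^{-h}\varrho^{2h}-2(2\varrho)^{2h+2}\ge\tfrac12\,32^{-h}\varrho^{2h}\ge2^{-O(q^2)}.$$

Also $\hat K(0,0)\ge\varrho^2/4$. Dividing Fourier coefficients, we find real trigonometric polynomials $\tilde T_{ab}$ with $\tilde T_{ab}*K=T_{ab}$. Choose $\delta=2^{-O(q^2)}\le1$ such that $|\delta\tilde T_{ab}|\le1$, and define

$$F_{ab}(y)=\iint\bigl(1+\delta\tilde T_{ab}(\alpha,\alpha')\bigr)\ln\cosh\bigl(\varrho\langle\mathrm e(\alpha),y_a\rangle+\varrho\langle\mathrm e(\alpha'),y_b\rangle\bigr)\,d\alpha\,d\alpha' .$$

This function is $1$-Lipschitz in each of $y_a$ and $y_b$. For $s_a=s_b=1$, it equals $\hat K(0,0)+\delta T_{ab}(\theta_a,\theta_b)$. Now put

$$G(y)=\sum_a\bigl(f(s_a)-cs_a^2/2\bigr)+\eta\sum_{a<b}F_{ab}(y).$$

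Leaving the torus $s_1=\dots=s_N=1$ gains at most $\eta N\sum_a|s_a-1|$ in the second sum. By (12), it loses at least $c_1\sum_a(s_a-1)^2$ in the first. Therefore

$$\max G=Nf_0+\eta\tbinom N2\hat K(0,0)+\eta\delta\,\mathrm{OPT}+O(\eta^2N^3).$$

Take $\eta$ to be a small constant times $\delta/N^3$, so that the last term is at most $\eta\delta/10$.

*Discretization.* Replace each integral by an average over $M>2q$ equally spaced angles. Both before and after this change, stationarity implies $s_a\le2/c$ at a maximizer. In this region, the integrands are holomorphic and bounded by $2^{O(q)}$ on a strip of constant width. So the quadrature error is $N^22^{O(q)-\Omega(M)}$. It is below $\eta\delta/10$ for some $M=O(q^2+\ln N)$.

The result is a nonnegative combination of $O(N^2M^2)$ terms $\ln\cosh\langle x_k,y\rangle$ with $\|x_k\|\le1$, minus $c\|y\|^2/2$. The coefficients sum to some $A\in[N,2N]$. Dividing by $A$ gives the form (11) with $\beta=A/(2c)\ge1$.

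Finally, the maximum in (11) is attained with $\|y\|\le2\beta$. So (11) is Lipschitz in the data with constant $\mathrm{poly}(N,q)$. All numbers in the construction can be computed to $\mathrm{poly}(q,\ln N)$ bits in polynomial time, and this precision suffices. ∎

**Theorem 12.** *Assume the randomized ETH. Then no algorithm does any of the following, even for $n=2$.*

1. *Compute $\mathcal W^*$ within $\varepsilon$ in time $F(\beta)\,(mnd\ln(1/\varepsilon))^{o(\beta)}$, for a computable nondecreasing function $F$.*
2. *Compute $V_\gamma$ within $\varepsilon$ for costs of class (B) in time $2^{o(\beta)}\mathrm{poly}(\mathsf s,B,1/\varepsilon)$.*
3. *Compute $V_\gamma$ within $\varepsilon$ for costs of class (P) in time $2^{o(\|J\|^2)}\mathrm{poly}(\mathsf s,B,1/\varepsilon)$.*

*Proof.* For the first claim, apply Lemma 11 to the clique problem, with $N\le q$. Then $mnd\ln(1/\varepsilon)=q^{O(1)}$ and $\beta=\Theta(N)$.

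For the second, apply Lemma 11 to three-colorability, so that $q=3$. The required accuracy is $N^{-O(1)}$. Round the weights to multiples of $1/m$, where $m$ is now a sufficiently large fixed power of $N$. Repeat the marginals to obtain $m$ equal weights.

By (11), this changes $\mathcal W^*$ by at most $N^{O(1)}/m$. By Corollary 10, $V_{\lambda/m}$ differs from the new value by $O(\ln m/m)$. Thus $V_{\lambda/m}$, known within $N^{-O(1)}$, decides colorability.

For the third claim, view the same instance as a pairwise cost. Up to a known additive constant, it is of class (P) with $J_{kl}=4\beta|\langle x_k,x_l\rangle|/m$. Hence

$$\|J\|^2\le16\beta^2\Bigl\|\frac1m\sum_kx_kx_k^\top\Bigr\|_F^2 .$$

The terms coming from $f$ contribute $I_{2N}/(2A)$ to this matrix. The remaining terms and the rounding contribute Frobenius norm $O(1/N)$. Therefore $\|J\|^2=O(N)$. ∎

## VII. Conclusions

For bounded data and fixed regularization per marginal, the exponential dependence on $m$ in [1] can be removed for all averages of few-body costs. The entropic barycenter with free support can be computed in polynomial time in every dimension, with polylogarithmic dependence on the accuracy. The quantity $1/\lambda$ takes the place of the dimension in the exponent, and under the randomized ETH this order is necessary.

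The results have three limitations. First, the upper bounds count real operations, and we have not analyzed their bit complexity or tested them numerically. Second, they do not improve on known methods for the unregularized problem. The choice of $\gamma$ in [1] gives $\beta=2\ln n/\varepsilon$, and hence only a quasi-polynomial bound for fixed $\varepsilon$. Third, the lower bounds do not show that the exponent $\beta^2$ is optimal for class (R).

It remains open whether Theorem 6 can be improved to $2^{\widetilde O(\beta)}\mathrm{poly}(m,n,d,1/\varepsilon)$ in case (B), as Theorem 9 suggests.
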